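# A Computational Converse for Polar Codes With Random Dynamic Frozen Bits, Assuming Hardness of LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coşkun and Pfister related the list size of successive cancellation list (SCL) decoding to a sequence of conditional entropies $\bar D_m$. We prove lower bounds for arbitrary decoders and arbitrary information sets. They hold for uniformly random dynamic frozen bits, under standard hardness assumptions for learning parity with noise (LPN).

On every binary memoryless symmetric channel without perfect outputs, there is a dichotomy at block length $N$. If $\max_m\bar D_m=o(N)$, a list of size $2^{o(N)}$ brings SCL decoding within $o(1)$ of the maximum-likelihood (ML) error probability. If $\max_m\bar D_m=\Omega(N)$, every decoder with constant success probability has complexity $2^{\Omega(N)}$, provided that random linear codes are exponentially hard to decode. This assumption is also necessary. For the binary-input Gaussian channel, we assume subexponential hardness of LPN and require error probability $2^{-(\log N)^\beta}$, where $\beta$ is a large constant. Then no polynomial-time decoder improves the gap to capacity of plain successive cancellation decoding by more than a polylogarithmic factor.

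## I. Introduction

Polar codes reach the capacity of binary memoryless symmetric (BMS) channels under successive cancellation (SC) decoding [1], but they approach it slowly. The standard design has scaling exponent at least $3.579$ [2], against $2$ for random codes. The usual remedy combines a stronger decoder, such as SCL decoding [3], with dynamic frozen bits [4]. Polarization-adjusted convolutional (PAC) codes [5] and dynamic Reed–Muller (dRM) codes [6] are examples. They perform very well at short lengths, but the list size they need grows quickly.

Coşkun and Pfister [7] related the list size needed at stage $m$ to a conditional entropy $\bar D_m$. They used it to choose information sets for codes with uniformly random dynamic frozen bits, an ensemble also known as randomly pre-transformed polar codes [8]. Their analysis concerns a decoder that ignores the frozen bits it has not yet reached. It leaves open whether a large $\bar D_m$ is a defect of the code or only of that decoder. On the binary erasure channel (BEC) it causes no difficulty, because Gaussian elimination is an ML decoder.

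We answer this question for their ensemble, conditionally on the hardness of LPN. Theorem 1 covers every BMS channel without perfect outputs. If $\max_m\bar D_m$ is sublinear, SCL decoding is near-ML in subexponential time. If it is linear, any decoder can be used to decode random linear codes of constant rate. In particular, exponential hardness of the latter problem makes constant-rate dRM codes exponentially hard to decode at every fixed noise level.

Theorem 2 treats the finer scale of the gap to capacity. It applies to a class of channels that includes the binary-input additive white Gaussian noise (BIAWGN) channel. Let $H_i$ be the entropy of the $i$-th synthetic channel, and require error probability $2^{-(\log N)^\beta}$ for a large constant $\beta$. Under subexponential hardness of LPN, the smallest gap to capacity over all information sets and all polynomial-time decoders is
$$
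\frac{(\log N)^{O(1)}}{N}\sum_{i=1}^N H_i(1-H_i),
$$
and SC decoding attains it up to the polylogarithmic factor. At this error probability, therefore, no efficient decoder for the ensemble improves the scaling exponent. Both theorems concern typical members of the ensemble, not a particular code such as a PAC code with a fixed convolution.

The closest earlier converses concern specific decoders. Ivanov and Urbanke [9] showed that SCL and permutation decoding need exponential lists for Reed–Muller (RM) and extended BCH codes. Mondelli, Hassani and Urbanke [10] showed that adding a list of fixed size to the MAP decoder does not change the scaling exponent. The NP-hardness result of [11] concerns worst-case codes and received words. We know of no earlier lower bound for this ensemble that covers arbitrary decoders.

Our starting point is the observation that the SCL list on the BEC is an affine space [7, Prop. 1]. We find an affine space inside the list on a general channel and turn it into the secret of an LPN instance. To do so, we write correlated noise as a random affine function of independent bits. This device is due to Golowich, Moitra and Rohatgi [12], who build on [13]. For general dependent noise their version loses a factor exponential in the number of bits, which the polar recursion lets us avoid.

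Section II gives the definitions and assumptions. Section III develops the reduction and proves the dichotomy. Section IV treats the gap to capacity, and Section V concludes. Two calculations are in the appendix.

## II. Background

Throughout, $N=2^n$, logarithms are binary unless written $\ln$, and $(a,b]=\{a+1,\dots,b\}$. We write $[m]=(0,m]$. The BMS channel $W$ is fixed, its capacity satisfies $0<I(W)<1$, and constants may depend on it.

An output of $W$ is equivalent to a pair $(\Lambda,X+E)$. The *reliability* $\Lambda\in[0,\infty]$ is the magnitude of the log-likelihood ratio (LLR), and $X+E$ is the hard decision. The pair $(\Lambda,E)$ is independent of the input $X$, and $\Pr(E=1\mid\Lambda)=1/(1+e^\Lambda)$. The channel has *no perfect output* if $\Lambda<\infty$ almost surely.

The entropy $H=1-I$, the Bhattacharyya parameter $Z$ and the error probability $P_e=\Pr(E=1)$ satisfy the standard inequalities [2], [14, Ch. 4]
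$$
Z^2\le H\le Z,\qquad 1-\sqrt{1-Z^2}\le 2P_e\le H. \tag{1}
$$

### A. Dynamic Frozen Bits

Let $\mathbf G_N=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$, which is its own inverse. We omit the bit reversal, since it only permutes coordinates. For $x\in\mathbb F_2^N$, put $u(x)=x\mathbf G_N$ and
$$
V_m=\{x: u_1(x)=\dots=u_m(x)=0\}.
$$
The *pivot* of $x\ne0$ is the first $i$ with $u_i(x)=1$. The pivots of a subspace are those of its nonzero vectors. The number of them in $[m]$ is the rank of $x\mapsto u_1^m(x)$ on that subspace.

Let $\mathcal A\subseteq[N]$ be the information set, let $\mathcal F$ be its complement, and write $f(J)=|\mathcal F\cap J|$. In the ensemble $\mathscr C(\mathcal A)$ of [7], each frozen bit is an independent, uniformly random linear form in the earlier information bits.

We use two equivalent descriptions. By uniqueness of the reduced echelon form, the code $\mathcal C$ is uniform among the subspaces with pivot set $\mathcal A$. It is also the common kernel of the checks
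$$
\chi_i=u_i+\sum_{j<i}c_{j,i}u_j,\qquad i\in\mathcal F,
$$
with independent uniform $c_{j,i}$. Indeed, eliminating the earlier frozen bits from $\chi_i$ leaves independent uniform coefficients. The dRM ensemble is the case where $\mathcal A$ is the information set of an RM code.

### B. Successive Cancellation Decoding

A *node* of depth $j\le n$ is a word $v\in\{-,+\}^j$. It has a synthetic channel $W^v$, with parameters $H_v$ and $Z_v$, and an index interval $\mathcal I_v$ of length $N_v=2^{n-j}$. The root has interval $[N]$, and $\mathcal I_{v-}$ and $\mathcal I_{v+}$ are the first and second halves of $\mathcal I_v$. We identify leaves with indices. Recall that [2, Sec. I]
$$
\begin{gathered}
H_{v-}+H_{v+}=2H_v,\qquad H_v\le H_{v-}\le 2H_v-H_v^2,\\
Z_{v+}=Z_v^2,\qquad Z_v\sqrt{2-Z_v^2}\le Z_{v-}\le 2Z_v-Z_v^2 .
\end{gathered}\tag{2}
$$

Put $x^v=u_{\mathcal I_v}(x)\mathbf G_{N_v}$, so that
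$$
x^v=(x^{v-}+x^{v+},\,x^{v+}). \tag{3}
$$
Now let $E\in\mathbb F_2^N$ be the vector of hard-decision errors. The *state* $\mathcal S_v$ consists of the $N$ reliabilities and the bits $u_i(E)$ with $i$ before $\mathcal I_v$. Given $\mathcal S_v$, the bits of $E^v$ are independent. Their LLRs $\lambda_t^v$ obey the SC recursion, where $t'=t+N_v/2$:
$$
\tanh\frac{\lambda^{v-}_t}{2}=\tanh\frac{\lambda^v_t}{2}\tanh\frac{\lambda^v_{t'}}{2},\qquad
\lambda^{v+}_t=\lambda^v_{t'}+(-1)^{E^{v-}_t}\lambda^v_t. \tag{4}
$$
The magnitudes $|\lambda^v_t|$, $t\in[N_v]$, are independent copies of the reliability of $W^v$.

### C. Successive Cancellation List Decoding

At each stage, SCL decoding keeps the $L$ likeliest extensions of its paths that satisfy the checks seen so far. By channel symmetry, we may analyze it on a uniformly random coset of the code. Thus let $X$ be uniform on $\mathbb F_2^N$, let $U=u(X)$, and let $Y$ be the channel output. With the coefficients of the checks known, define
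$$
\bar D_m=H\big(U_1^m\mid Y,(\chi_i(X))_{i\in\mathcal F\cap[m]}\big),\qquad D^*=\max_m\bar D_m .
$$
By [7, Sec. III-A], the increment $\bar D_m-\bar D_{m-1}$ equals $H_m$ for $m\in\mathcal A$ and lies in $[H_m-1,0]$ for $m\in\mathcal F$. Hence every node $v$ satisfies
$$
|\mathcal A\cap\mathcal I_v|-N_v(1-H_v)\ \le\ D^*\ \le\ \Gamma\triangleq\sum_{i\in\mathcal A}H_i. \tag{5}
$$

### D. Arbitrary Decoders and LPN

A *decoder of size $T$* is a randomized Boolean circuit with at most $T$ gates. It reads the dynamic frozen coefficients and the hard decisions, and it estimates the transmitted codeword, which is uniform in $\mathcal C$. The circuit may depend in any measurable way on $W$, $\mathcal A$ and the reliabilities. An algorithm that runs in time $t$ on finite-precision outputs gives a decoder of size $(t+N)^{O(1)}$. Probabilities include the choice of code unless stated otherwise.

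In the problem $\mathrm{LPN}(k,N,\eta)$, one is given $\mathbf A$ and $s\mathbf A+\xi$ and must find $s$. Here $\mathbf A\in\mathbb F_2^{k\times N}$ and $s\in\mathbb F_2^k$ are uniform, and $\xi$ has independent $\mathrm{Ber}(\eta)$ entries. This is the decoding of a random linear code on a binary symmetric channel (BSC). Fewer samples or more noise can only make it harder. We use two common forms of the conjecture that it is hard; see [15], [16] for background.

**Assumption 1 (exponential hardness).** For all $\rho\in(0,1)$ and $\eta\in(0,\frac12)$, there is $c>0$ such that circuits of size $2^{cN}$ solve $\mathrm{LPN}(\lfloor\rho N\rfloor,N,\eta)$ with probability $o(1)$.

**Assumption 2 (subexponential hardness).** There is $\alpha\in(0,1)$ such that circuits of size $2^{k^\alpha}$ solve $\mathrm{LPN}(k,\lfloor2^{k^\alpha}\rfloor,k^{-\alpha})$ with probability $o(1)$.

## III. Analysis of Arbitrary Decoders

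### A. General Approach

Fix a node $v$ with $\mathcal I_v=(a,b]$ and a threshold $\tau>0$, and put $\eta=1/(1+e^{2\tau})$.

Call a node $p$ a *fork* if $p-$ is a prefix of $v$, possibly all of $v$. The intervals $\mathcal I_{p+}$ of the forks partition $(b,N]$. There are therefore $N-b$ positions $(p,t)$ with $p$ a fork and $t\le N_p/2$. Such a position is *soft* if $|\lambda^p_t|\le\tau$ and $|\lambda^p_{t'}|\le\tau$. The state $\mathcal S_v$ determines the soft positions.

Given $\mathcal S_v$, also mark each $t\in[N_v]$ as *erased*, independently, with probability $2/(1+e^{|\lambda_t^v|})$. Unconditionally, the marks are independent and each has probability $2P_e(W^v)$.

**Lemma 1.** *The noise can be generated as*
$$
E=e_0+\sum_{t\text{ erased}}\beta_t\,d_t+\sum_{(p,t)\text{ soft}}\xi_{p,t}\,h_{p,t}. \tag{6}
$$
*The vectors $e_0,d_t,h_{p,t}$ are determined by a random variable $\omega$ that includes $\mathcal S_v$ and the marks. The bits $\beta_t\sim\mathrm{Ber}(\frac12)$ and $\xi_{p,t}\sim\mathrm{Ber}(\eta)$ are independent of one another and of $\omega$. Moreover:*

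1. *$u(d_t)$ vanishes before $\mathcal I_v$, and $d_t^v$ is the $t$-th unit vector.*
2. *$u(h_{p,t})$ vanishes before $\mathcal I_{p+}$, and $h_{p,t}^{p+}$ is the $t$-th unit vector.*

*Proof.* Sample $\mathcal S_v$ and the marks. Set $E^v_t=\beta_t$ if $t$ is erased, and give $E^v_t$ its likelier value otherwise. This is the correct conditional law of $E^v$.

Now take the forks from the deepest to the shallowest. When we reach $p$, all bits of $u(E)$ before $\mathcal I_{p+}$ have been generated, and $E^{p-}$ is a linear function of them. Given these bits, the entries of $E^{p+}$ must be independent. By (4), entry $t$ must be $\mathrm{Ber}(q_{t,j})$ when $E^{p-}_t=j$, where $q_{t,0}$ and $q_{t,1}$ are determined by $\mathcal S_v$.

At a soft position both numbers lie in $[\eta,1-\eta]$. So we can draw fresh bits $\zeta_{t,0},\zeta_{t,1}$ such that $\zeta_{t,j}+\xi_{p,t}\sim\mathrm{Ber}(q_{t,j})$, and set
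$$
E^{p+}_t=\zeta_{t,0}+(\zeta_{t,0}+\zeta_{t,1})E^{p-}_t+\xi_{p,t}.
$$
At any other position, do the same with $\zeta_{t,j}\sim\mathrm{Ber}(q_{t,j})$ and without $\xi_{p,t}$.

Let $\omega$ consist of $\mathcal S_v$, the marks and all the bits $\zeta$. For fixed $\omega$, every step is affine in $(\beta,\xi)$, which gives (6). Each $\beta_t$ first enters in the single entry $E^v_t$, and each $\xi_{p,t}$ first enters in the single entry $E^{p+}_t$. This gives the last two claims. ∎

Let $\mathcal K$ be the span of the $d_t$ and $\mathcal B$ the span of the $h_{p,t}$. By Lemma 1, both families are linearly independent, and
$$
\mathcal K\subseteq V_a,\qquad \mathcal K\cap V_b=\{0\},\qquad \mathcal B\subseteq V_b .
$$
Define
$$
\kappa=\dim\big(\mathcal K\cap(\mathcal C+\mathcal B)\big).
$$
The next lemma shows that the decoding problem contains an LPN instance with $\kappa$ secret bits.

**Lemma 2.** *Fix $\omega$, an integer $k\le N$ and a decoder of size $T$. Some circuit of size $T+N^{O(1)}$ solves $\mathrm{LPN}(k,N,\eta)$ with probability at least*
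$$
\Pr(\text{the decoder is correct and }\kappa\ge k\mid\omega).
$$

*Proof.* Let $\mathscr G$ be the set of codes in $\mathscr C(\mathcal A)$ with $\kappa\ge k$. We may assume that it is nonempty. Let the linear map $h:\mathbb F_2^N\to\mathcal B$ send the first $\dim\mathcal B$ unit vectors to the $h_{p,t}$, and the other unit vectors to zero. We are given $\mathbf A$, with rows $\mathbf A_i$, and $s\mathbf A+\xi$.

*The code.* Draw $\mathcal C_0$ uniformly from $\mathscr G$. By a fixed rule that depends only on the space $\mathcal C_0+\mathcal B$, choose linearly independent $x_1,\dots,x_k\in\mathcal K\cap(\mathcal C_0+\mathcal B)$. By the same rule, choose linear forms $\ell_1,\dots,\ell_k$ that vanish on $V_b$ and satisfy $\ell_i(x_j)=\delta_{ij}$. They exist because $\mathcal K\cap V_b=\{0\}$. Choose $r_i\in\mathcal B$ with $x_i+r_i\in\mathcal C_0$, and put
$$
r_i'=r_i+h(\mathbf A_i),\qquad \Phi(x)=x+\sum_i\ell_i(x)r_i',\qquad \mathcal C=\Phi(\mathcal C_0).
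$$
Then $\mathcal C$ contains $\Phi(x_i+r_i)=x_i+h(\mathbf A_i)$.

We claim that $\mathcal C$ is uniform on $\mathscr G$. The map $\Phi$ fixes $V_b$ pointwise and moves every vector by an element of $\mathcal B\subseteq V_b$. It is therefore an involution that preserves pivots, and $\mathcal C+\mathcal B=\mathcal C_0+\mathcal B$. In particular, the rule selects the same forms $\ell_i$ for $\mathcal C$ as for $\mathcal C_0$. So, for fixed $r'=(r'_1,\dots,r'_k)$, the map $\mathcal C_0\mapsto\mathcal C$ is an involution of $\mathscr G$. Since $\mathbf A$ is uniform, $r'$ is uniform on $\mathcal B^k$ and independent of $\mathcal C_0$. The claim follows.

*The received word.* Draw $x_0\in\mathcal C$ and $d\in\mathcal K$ uniformly. Run the decoder with the reliabilities in $\omega$, the code $\mathcal C$ and the hard decisions
$$
y=x_0+e_0+d+h(s\mathbf A+\xi).
$$
We have $y=X+E$, where
$$
X=x_0+\sum_i s_i\big(x_i+h(\mathbf A_i)\big),\qquad E=e_0+\Big(d+\sum_i s_ix_i\Big)+h(\xi).
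$$
Given $(\mathcal C_0,\mathbf A,s)$, the word $X$ is uniform in $\mathcal C$, and $E$ is independent of $X$ with the law (6). Hence the decoder returns $X$ with probability $\Pr(\text{correct}\mid\omega,\kappa\ge k)$. When it does, we recover $s_i=\ell_i(X+x_0)$.

Apart from one call to the decoder, the circuit only performs linear algebra on hard-wired data and its input. ∎

It remains to bound $\kappa$. Let $\pi(J)$ be the number of pivots of $\mathcal B$ in $J$, and put
$$
\Delta=\max_{b\le m\le N}\big[f((b,m])-\pi((b,m])\big]\ge0 .
$$

**Lemma 3.** *For every $\omega$ and $\sigma>0$, with probability at least $1-(N+1)2^{-\sigma}$ over the code,*
$$
\kappa\ge\dim\mathcal K-f(\mathcal I_v)-\Delta-\sigma .
$$

*Proof.* The annihilator of $\mathcal C+\mathcal B$ consists of the combinations of checks that vanish on $\mathcal B$. It is spanned by the $\chi_i$ with $i\le b$ and by the space $\mathcal N$ of combinations of later checks that vanish on $\mathcal B$. The checks with $i\le a$ vanish on $\mathcal K$. Thus $\kappa\ge\dim\mathcal K-f(\mathcal I_v)-\dim\mathcal N$.

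For a frozen index $m>b$, there are $2^{f((b,m])-1}$ combinations of later checks that end with $\chi_m$. Each equals $u_m$ plus a uniformly random form in $u_1^{m-1}$. The restriction of this random form to $\mathcal B$ is uniform on a space of dimension at least $\pi((b,m])-1$. So the combination lies in $\mathcal N$ with probability at most $2^{1-\pi((b,m])}$. Hence $\mathbb E|\mathcal N|\le1+N2^\Delta$, and Markov's inequality finishes the proof. ∎

### B. A Dichotomy for the Conditional Entropy

**Theorem 1.** *Let $W$ have no perfect output, and let the code be drawn from $\mathscr C(\mathcal A)$ for any sequence of information sets.*

*(a) If $D^*=o(N)$, then SCL decoding with some list size $2^{o(N)}$ has error probability within $o(1)$ of that of ML decoding.*

*(b) For every $\delta>0$, there are constants $\rho\in(0,1)$ and $\eta\in(0,\frac12)$ with the following property. If $D^*\ge\delta N$ and a decoder of size $T$ succeeds with probability $\theta$, then a circuit of size $T+N^{O(1)}$ solves $\mathrm{LPN}(\lfloor\rho N\rfloor,N,\eta)$ with probability at least $\theta-e^{-\Omega(N)}$.*

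*In case (b), Assumption 1 therefore gives $c>0$ such that decoders of size $2^{cN}$ succeed with probability $o(1)$.*

*Proof.* Fix $\delta\in(0,1]$, and call a node *bad* if $2P_e(W^v)\ge1-\delta/8$. By polarization [1] and (1), there is a depth $j$, independent of $N$, at which the nodes that are not bad satisfy $\sum N_vH_v\le\delta N/4$. If $\Gamma\ge\delta N$, the bad nodes of depth $j$ thus contain at least $3\delta N/4$ information indices. So some bad node $v$ of depth $j$ has
$$
|\mathcal A\cap\mathcal I_v|\ge\tfrac34\delta N_v. \tag{7}
$$

(a) By (1) and (5), inequality (7) would give $D^*\ge\frac58\delta2^{-j}N$. Hence $D^*=o(N)$ forces $\Gamma=o(N)$.

Fix the checks and use the coset model of Section II-C. Let $P_m$ be the posterior probability of the true prefix $U_1^m$, given $Y$ and the check values up to $m$. Bayes' rule gives
$$
\frac1{P_m}=\prod_{i\in\mathcal A\cap[m]}\frac1{P(U_i\mid Y,U_1^{i-1})}\ \prod_{i\in\mathcal F\cap[m]}\frac{P(\chi_i(X)\mid Y,\text{earlier check values})}{P(\chi_i(X)\mid Y,U_1^{i-1})}.
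$$
The logarithm of the first product is nondecreasing in $m$ and has mean $\Gamma$ at $m=N$. The second product is a nonnegative supermartingale for the filtration generated by $(Y,U_1^m)$. By the inequalities of Markov and Ville, $\min_mP_m\ge2^{-2\sigma}$ with probability at least $1-\Gamma/\sigma-2^{-\sigma}$.

On this event, at every stage at most $2^{2\sigma}$ admissible paths are at least as likely as the true one. A list of size $2^{2\sigma}$ then never loses the true path, and the final choice from the list is at least as good as the ML decision. Take $\sigma=\lceil\sqrt{N(\Gamma+1)}\rceil$.

(b) By (5), $\Gamma\ge\delta N$, so there is a bad node $v$ satisfying (7). By (4), no synthetic channel has a perfect output. Choose $\tau$ so that each synthetic channel of depth less than $j$ has $\Pr(\Lambda>\tau)\le\delta2^{-j}/32$. The expected number of positions that are not soft is then at most $\delta N_v/16$.

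Apply Hoeffding's inequality at $v$ and at each of the at most $j$ forks. With probability $1-e^{-\Omega(N)}$, we have $\dim\mathcal K\ge(1-\delta/4)N_v$, and at most $\delta N_v/8$ positions are not soft. In that case
$$
\Delta\le N-b-\dim\mathcal B\le\delta N_v/8.
$$
Lemma 3 with $\sigma=\delta N_v/8$ now gives $\kappa\ge\delta N_v/4$ with probability $1-e^{-\Omega(N)}$. Set $\rho=\delta2^{-j-2}$, and apply Lemma 2 to a value of $\omega$ that does at least as well as the average. ∎

The assumption in Theorem 1 cannot be weakened.

**Proposition 1.** *Let $W$ have no perfect output, and suppose that Assumption 1 is false. Then there are information sets with $D^*=\Omega(N)$ such that, for every $c>0$, decoders of size $2^{cN}$ succeed with probability not tending to zero.*

*Proof.* Let the assumption fail for $(\rho,\eta)$. Choose $j\ge1$ so that a majority vote of $2^j$ hard decisions errs with probability at most $\eta$. Let $v$ consist of $j$ plus signs. Put $M=N_v$, $k=\lfloor\rho M\rfloor$ and $k'=\lfloor k/2\rfloor$, and let $\mathcal A$ be the first $k'$ indices of $\mathcal I_v$. For large $N$, this set contains the interval of a fixed node, so $D^*=\Omega(N)$ by (5).

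The code is the $2^j$-fold repetition of the code generated by $[\mathbf I\ \mathbf P]\mathbf G_M$, where $\mathbf P$ is uniform. Majority votes and added noise give an observation of the shorter code through a BSC with crossover probability $\eta$.

Append $k-k'$ uniform rows to its generator, and multiply on the left by a uniform invertible matrix. Call the result $\mathbf A$. The first $k'$ columns of $\mathbf A\mathbf G_M$ form a uniform matrix of rank $k'$, and the other columns are independent and uniform. So $\mathbf A$ is within total variation distance $2^{k'-k}$ of uniform. Add $s'\mathbf A$ to the observation for a uniform $s'$. An LPN solver applied to the result then recovers the codeword. ∎

**Corollary 1.** *Let $W$ have no perfect output, and let Assumption 1 hold. For dRM ensembles with rate tending to $R\in(0,1)$, there is $c>0$ such that decoders of size $2^{cN}$ succeed with probability $o(1)$.*

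*Proof.* The information set of $\mathrm{RM}(r,n)$ consists of the leaves with at least $n-r$ plus signs. By the central limit theorem, $r=n/2+O(\sqrt n)$, and every node of depth $O(n^{1/3})$ has a fraction $R+o(1)$ of information indices. Apply (5) to a fixed node with $1-H_v<R/2$, and use Theorem 1. ∎

**Remark 1.** The obstacle in Corollary 1 is computational. For example, ML decoding is reliable when $z=\sqrt{Z(W)}\le(1-R)/4$. To see this, let the leaf $i\in\mathcal A$ begin with exactly $j$ plus signs. The words with pivot $i$ form an affine space of $2^j$-fold repetitions, of dimension less than $N2^{-j}$. Each lies in the code with probability $2^{-f((i,N])}$. The expected sum of $z^{\mathrm{wt}(x)}$ over these codewords is thus at most
$$
2^{-f((i,N])}\big(1+z^{2^j}\big)^{N2^{-j}}\le2
$$
for large $N$. The last inequality is immediate for $j\ge n^{1/3}$. For smaller $j$ it follows from $f((i,N])\ge(1-R-o(1))N2^{-j-1}$. The minimum distance is at least $d=2^{n-r}$ [17], so the union bound on the ML error probability is at most $2Nz^d\to0$.

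**Remark 2.** A decoder might be tailored to its code by unlimited offline computation. The code in Lemma 2 depends on $\mathbf A$ but not on $s\mathbf A+\xi$. All our lower bounds therefore extend to such decoders, if LPN is assumed to remain hard after preprocessing of $\mathbf A$.

## IV. Scaling for Arbitrary Decoders

Theorem 1 does not detect changes to $o(N)$ information indices, and such changes decide the scaling exponent. To control them, we need many soft positions at every depth.

### A. The Binary-Input Gaussian Channel

Call a BMS channel *unimodal* if its LLR, given input $0$, has a density $e^{y/2}g(y)$ with $g$ even and nonincreasing on $(0,\infty)$. The BIAWGN channel is unimodal, since its $g$ is a multiple of a centered Gaussian density. By mixing, so is a Gaussian channel with nonzero fading gains known to the receiver.

Put $z(y)=\operatorname{sech}(y/2)$ and $\phi(y)=1-z(y)^2$. Then $\Lambda$ has density $2g/z$ on $(0,\infty)$, and $Z=\mathbb E\,z(\Lambda)$. Define
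$$
\mu=\mathbb E[1-\phi(\Lambda)],\qquad \nu=\mathbb E\big[\phi(\Lambda)(1-\phi(\Lambda))\big].
$$
Every BMS channel has $0\le\nu\le\mu(1-\mu)$, and $\nu=0$ exactly for erasure channels. The next two lemmas are proved in the appendix.

**Lemma 4.** *If $W$ is unimodal, then so are $W^-$ and $W^+$.*

**Lemma 5.** *If $W$ is unimodal, there is $r\in(0,1)$ such that all its synthetic channels satisfy $\nu\ge r\mu(1-\mu)$.*

**Proposition 2.** *Let $W$ be unimodal, and put $\gamma=r/8$ and $\tau=4\ln n$. For large $n$, every synthetic channel of $W$ satisfies*
$$
\Pr(\Lambda\le\tau)\ge Z+\gamma Z(1-Z)-N^{-5}.
$$

*Proof.* First, $Z-\mu=\mathbb E[z(1-z)]\ge\frac r4Z(1-Z)$. This is clear if $\mu\le Z/2$. Otherwise it follows from $z(1-z)\ge\frac12z^2(1-z^2)$, Lemma 5 and $Z/2<\mu\le Z$.

Put $\alpha_1=\mathbb E[(1-z)1_{\Lambda\le\tau}]$ and $\alpha_2=\mathbb E[z1_{\Lambda>\tau}]$. Then $\alpha_1+\alpha_2\ge Z-\mu$. By Lemma 4, $g$ is nonincreasing, so for large $n$,
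$$
\alpha_1\ge g(\tau)\big(4\sinh(\tau/2)-2\tau\big)\ge n^2g(\tau),\qquad \alpha_2\le20n\,g(\tau)+z(10n).
$$
Hence $\alpha_1-3\alpha_2\ge-6e^{-5n}$. The claim follows from
$$
\Pr(\Lambda\le\tau)-Z=\alpha_1-\alpha_2=\tfrac12(\alpha_1+\alpha_2)+\tfrac12(\alpha_1-3\alpha_2).\qquad∎
$$

### B. The Gap to Capacity

We measure incomplete polarization at depth $j$ by
$$
\Psi_j=\sum_{v\in\{-,+\}^j}\psi_v,\qquad \psi_v=H_v(1-H_v).
$$

**Lemma 6.** *We have $\Psi_{j+1}\ge\frac32\Psi_j$. Uniformly in $j$ and $t\ge1$, the number of nodes of depth $j$ with $2^{-t}\le Z_v\le1-2^{-t}$ is $O(t^2\Psi_j)$.*

*Proof.* By (2),
$$
\psi_{v-}+\psi_{v+}=2\psi_v-2(H_{v-}-H_v)^2\ge2\psi_v(1-\psi_v)\ge\tfrac32\psi_v .
$$
Let $y_v=-\log\min(Z_v,1-Z_v)\ge1$. By (2), one child of $v$ has $y\ge2y_v-2$, and the other has $y\ge y_v-1$. If $y_v\ge32$, the two values of $y^{-2}$ sum to at most $\frac43y_v^{-2}$. If $y_v<32$, they sum to at most $2$, which is $O(\psi_v)$ by (1).

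So the sum $\Sigma_j$ of $y_v^{-2}$ at depth $j$ satisfies $\Sigma_{j+1}\le\frac43\Sigma_j+O(\Psi_j)$. It follows that $\Sigma_{j+1}/\Psi_{j+1}\le\frac89\Sigma_j/\Psi_j+O(1)$, and hence $\Sigma_j=O(\Psi_j)$. The number to be bounded is at most $t^2\Sigma_j$. ∎

Give index $i$ the weight $q_i=H_i+\frac\gamma2H_i(1-H_i)$, which is at most $\min(1,2H_i)$. A code that is too close to capacity has fewer frozen bits than total weight. The next lemma finds a node from which this deficit persists to the end of the block.

**Lemma 7.** *Let $n$ be large, let $n^4\le k\le N^{1/4}$, and let $|\mathcal A|\ge NI(W)-\frac\gamma4\Psi_n$. Then some node $v$, with $\mathcal I_v=(a,b]$, satisfies $(2P_e(W^v))^{N_v}\ge2^{-k^4/2}$ and*
$$
|\mathcal A\cap\mathcal I_v|+\sum_{i\in(b,m]}q_i-f((b,m])\ge2k\qquad\text{for } b\le m\le N. \tag{8}
$$

*Proof.* Let $M$ be the power of two with $k^3/2<M\le k^3$. Starting at the root, split every node that has $N_v>M$ and $N^{-4}\le Z_v\le1-N^{-4}$. The unsplit nodes partition $[N]$. By Lemma 6, their number is at most
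$$
1+O\big(n^2(2/3)^{\log M}\Psi_n\big)\le1+O(k^{-5/4}\Psi_n)=o(\Psi_n/k).
$$
Here we used $n^2\le k^{1/2}$, $3\log\frac32>\frac74$ and $\Psi_n=\Omega(\sqrt N)$.

Put $F(m)=\sum_{i\le m}q_i-f([m])$ and $F^*(m)=\min_{m'\ge m}F(m')$. Then $F^*(0)\le0$ and $F^*(N)\ge\frac\gamma4\Psi_n$. So some part $\mathcal I_v=(a,b]$ has $F^*(b)-F^*(a)\ge2k$. It follows that $F^*(a)=F(a')$ for some $a\le a'<b$, and that $F(m)-F(a')\ge2k$ for all $m\ge b$. Since $q_i\le1$, we have $F(b)-F(a')\le|\mathcal A\cap\mathcal I_v|$, which gives (8).

Also $2k\le F(b)-F(a')\le2N_vH_v$, so $Z_v\ge1/N$. As $v$ was not split, either $Z_v>1-N^{-4}$ or $N_v\le M$. By (1), the quantity $(2P_e(W^v))^{N_v}$ is at least $\frac12$ in the first case and at least $2^{-3nM}\ge2^{-k^4/2}$ in the second. ∎

**Theorem 2.** *Let $W$ be unimodal, for example a BIAWGN channel. There is $c>0$ such that the following holds for all large $n$, all integers $k$ with $n^4\le k\le N^{1/4}$, and all information sets with*
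$$
|\mathcal A|\ge NI(W)-c\,\Psi_n .
$$
*Suppose that a decoder of size $T$ has error probability at most $2^{-k^4}$ on a fraction $\theta$ of the codes in $\mathscr C(\mathcal A)$. Then a circuit of size $T+N^{O(1)}$ solves $\mathrm{LPN}\big(k,N,1/(1+n^8)\big)$ with probability at least $\theta-1/N$.*

*Proof.* Put $c=\gamma/4$. We apply Section III-A to the node $v$ of Lemma 7 with $\tau=4\ln n$, so that $\eta=1/(1+n^8)$. Let $\mathcal E$ be the event that all $N_v$ positions of $v$ are erased. Then $\Pr(\mathcal E)\ge2^{-k^4/2}$.

*Step 1: the pivots of $\mathcal B$.* Fix a fork $p$, and let $O_{p+}$ be the set of $t$ for which $(p,t)$ is soft. For the nodes $w$ in the subtree rooted at $p+$, define recursively
$$
O_{w-}=\{t:t\in O_w\text{ or }t'\in O_w\},\qquad O_{w+}=\{t:t\in O_w\text{ and }t'\in O_w\},
$$
where $t\le N_w/2$ and $t'=t+N_w/2$.

Consider the $x\in\mathcal B$ for which $u(x)$ vanishes before $\mathcal I_w$. Their components $x^w$ are exactly the vectors supported on $O_w$. For $w=p+$ this follows from Lemma 1, and it passes to the children by (3). Thus $\pi(\mathcal I_w)=|O_w|$.

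This count is binomial with parameters $N_w$ and $\epsilon_w$. The number $\epsilon_w$ is obtained from $\Pr(|\lambda_1^p|\le\tau)$ by applying the BEC maps $\varphi_-(x)=2x-x^2$ and $\varphi_+(x)=x^2$ along the path from $p$ to $w$.

*Step 2: a lower bound on the counts.* Let $Q(x)=x+\gamma x(1-x)$. On $[0,1]$, the maps $Q$ and $\varphi_\pm$ are increasing, and $\varphi_\pm$ are $2$-Lipschitz. Expanding both sides shows that $\varphi_\pm\circ Q\ge Q\circ\varphi_\pm$. Proposition 2, (2) and (1) therefore give
$$
\epsilon_w\ge Q(Z_w)-N^{-4}\ge Q(H_w)-N^{-4}.
$$
So $|O_w|$ stochastically dominates a binomial variable with mean at least $N_w(H_w+\gamma\psi_w)-1$ and variance at most $2N_w\psi_w+1$. Apply Bernstein's inequality with deviation $\frac\gamma2N_w\psi_w+n^2-1$. The variance is at most $4/\gamma$ times this deviation. Hence, with probability $1-e^{-\Omega(n^2)}$,
$$
\pi(\mathcal I_w)\ge N_w\big(H_w+\tfrac\gamma2\psi_w\big)-n^2\ge\sum_{i\in\mathcal I_w}q_i-n^2. \tag{9}
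$$
The second inequality is Jensen's.

*Step 3: conditioning on $\mathcal E$.* The failure of (9) is an increasing event in the independent variables $|\lambda^p_t|$. We claim that $\Pr(\mathcal E\mid\mathcal S_p)$ is a nonincreasing function of the same variables.

Group the coordinates of $E^p$ by their residues modulo $N_v$. By (3) and (4), $\lambda^v_t$ is computed from group $t$ alone, so the marks are independent given $\mathcal S_p$. The conditional probability of a mark is twice the optimal error probability of a synthetic channel built from independent BSCs. The reliabilities of these BSCs are the values $|\lambda^p_{t''}|$ in that group. The signs of the LLRs only shift the noise by a known vector. Raising a reliability upgrades its BSC and cannot raise this error probability, which proves the claim.

Harris's inequality [18] states that a bounded increasing function and a bounded decreasing function of independent variables are nonpositively correlated. So conditioning on $\mathcal E$ does not raise the probability that (9) fails. By a union bound, (9) holds for all forks and all $w$ with conditional probability $1-e^{-\Omega(n^2)}$.

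*Step 4: the embedding.* Each interval $(b,m]$ is a disjoint union of at most $2n$ of the intervals $\mathcal I_w$. Thus (8) and (9) give
$$
\Delta\le|\mathcal A\cap\mathcal I_v|-2k+2n^3.
$$
On $\mathcal E$, we have $\dim\mathcal K-f(\mathcal I_v)=|\mathcal A\cap\mathcal I_v|$. By Lemma 3 with $\sigma=n^2$, we obtain $\kappa\ge2k-2n^3-n^2\ge k$ with probability $1-e^{-\Omega(n^2)}$ given $\mathcal E$.

The code is independent of $\mathcal E$. If its error probability is at most $2^{-k^4}$, then its error probability given $\mathcal E$ is at most $2^{-k^4/2}$. Therefore
$$
\Pr(\text{the decoder is correct and }\kappa\ge k\mid\mathcal E)\ge\theta-1/N .
$$
Some $\omega\in\mathcal E$ does at least as well, and Lemma 2 completes the proof. ∎

**Corollary 2.** *Let $W$ be unimodal, and let Assumption 2 hold. Fix $\beta\ge37/\alpha$, put $\varepsilon=2^{-n^\beta}$, and let $N$ be large.*

*(a) If a decoder of size $N^{\log N}$ has error probability at most $\varepsilon$ on half of the codes in $\mathscr C(\mathcal A)$, then*
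$$
I(W)-\frac{|\mathcal A|}{N}\ \ge\ \frac{c\,\Psi_n}{N}\ \ge\ N^{-1/3.579-o(1)} .
$$

*(b) There is a set $\mathcal A$ with $I(W)-|\mathcal A|/N\le O(n^{2\beta}\Psi_n/N)$ for which SC decoding has error probability at most $\varepsilon$ on every code in $\mathscr C(\mathcal A)$.*

*Proof.* Take $k=\lceil n^{9/\alpha}\rceil$. Then $\varepsilon\le2^{-k^4}$, $k^{-\alpha}\le1/(1+n^8)$, and $2^{k^\alpha}$ exceeds $N^{\log N}+N^{O(1)}$. If the first inequality in (a) failed, Theorem 2 would contradict Assumption 2.

For $t\ge n$, let $\mathcal A_t=\{i:Z_i<2^{-t}\}$. By (1), at most $NH(W)+2$ indices have $Z_i>1-2^{-t}$. Lemma 6 then gives
$$
NI(W)-|\mathcal A_t|\le O(t^2\Psi_n).
$$
The SC error probability is at most $\sum_{i\in\mathcal A_t}Z_i\le N2^{-t}$, whatever the frozen coefficients. Taking $t=n^\beta+n$ proves (b).

By [2], if $\sum_{i\in\mathcal A}Z_i$ is below a fixed constant, then $NI(W)-|\mathcal A|=\Omega(N^{1-1/3.579})$. Applying this to $\mathcal A_{2n}$ gives the second inequality in (a). ∎

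**Remark 3.** The bound on the decoder's size is essential. The ensemble $\mathscr C([K])$ is that of a random linear code, conditioned on an event of probability at least $\frac14$. The random coding bound [19] therefore gives an ML error probability of at most $\varepsilon$ at a gap of $N^{-1/2+o(1)}$. On the BEC, Gaussian elimination attains this gap in polynomial time. Corollary 2 shows, under Assumption 2, that the ensemble has no such decoder on the BIAWGN channel.

## V. Conclusion

For polar codes with uniformly random dynamic frozen bits, the limits of successive cancellation apply to every decoder, provided that LPN is hard. On channels without perfect outputs, under Assumption 1, the entropy $\max_m\bar D_m$ separates subexponential from exponential decoding complexity. On the BIAWGN channel, under Assumption 2, SC decoding already has the best scaling exponent available in polynomial time at error probability $2^{-(\log N)^\beta}$, for large $\beta$.

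Three cases are not settled here. The proof of Theorem 2 conditions on a rare event, so it does not cover a fixed error probability. It uses unimodality, so it does not cover the BSC. Finally, Lemma 2 needs the full randomness of the frozen coefficients, so it does not cover convolutional or CRC constraints.

## Appendix

### A. Proof of Lemma 4

The function $g$ of $W^+$ is $g*g$. An even function that is nonincreasing on $(0,\infty)$ is a mixture of indicators of centered intervals. The convolution of two such indicators is a centered trapezoid, so $W^+$ is unimodal.

For $W^-$, use the variable $S=\sinh(\Lambda/2)$, whose density at $\sinh(y/2)$ is $4g(y)$. A channel is unimodal exactly when $S$ has a nonincreasing density, that is, when its law is a mixture of uniform laws on intervals $[0,A]$. By (4),
$$
S^-=\frac{S_1S_2}{\sqrt{1+S_1^2+S_2^2}} .
$$
It suffices to show that $S^-$ has a nonincreasing density when $S_1$ and $S_2$ are independent and uniform on $[0,A_1]$ and $[0,A_2]$.

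The density vanishes above $\min(A_1,A_2)$. Fix $s>0$ below this value, and put $c=\sqrt{1+s^2}$. The level curve $S^-=s$ is the graph of the decreasing involution
$$
\Theta_s(x)=s\sqrt{\frac{1+x^2}{x^2-s^2}},\qquad x>s,
$$
whose fixed point is $x_0=\sqrt{s(s+c)}$. Let
$$
J_s(x)=\partial_s\Theta_s(x)=\frac{x^2\sqrt{1+x^2}}{(x^2-s^2)^{3/2}},\qquad F_s(A)=\int_{x_0}^AJ_s(x)\,dx .
$$
Since $S^-$ is symmetric in its arguments, $\Theta_s$ preserves the measure $J_s\,dx$. Hence $A_1A_2$ times the density of $S^-$ at $s$ is
$$
\Big[\int_{\Theta_s(A_2)}^{A_1}J_s(x)\,dx\Big]^+=\big[F_s(A_1)+F_s(A_2)\big]^+ .
$$

It remains to show that $\partial_sF_s(A)\le0$. As $\partial_sJ_s>0$,
$$
\partial_sF_s(A)\le\int_{x_0}^\infty\partial_sJ_s(x)\,dx-\frac{dx_0}{ds}J_s(x_0).
$$
Substitute $y=x^2-s^2$ and bound the geometric mean by the arithmetic mean. The integral becomes
$$
\frac{3s}{2}\int_{sc}^\infty\frac{\sqrt{(y+s^2)(y+c^2)}}{y^{5/2}}\,dy\ \le\ \frac{s(6sc+s^2+c^2)}{2(sc)^{3/2}}\ \le\ \frac{s(s+c)^2}{(sc)^{3/2}} .
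$$
On the other hand, $x_0\,dx_0/ds=(s+c)^2/(2c)$ and $1+x_0^2=c(s+c)$. Therefore
$$
\frac{dx_0}{ds}J_s(x_0)=\frac{(s+c)^3\sqrt{sc}}{2c\,(sc)^{3/2}}\ \ge\ \frac{s(s+c)^2}{(sc)^{3/2}}.\qquad∎
$$

### B. Proof of Lemma 5

Since $\Lambda$ has a density, $W$ has $\nu>0$. Choose $r\in(0,\frac1{48}]$ so that $\nu\ge r\mu(1-\mu)$ holds for $W$. By Lemma 4, it suffices to show that both transforms of a unimodal channel preserve this inequality. Let $\phi_1,\phi_2$ be independent copies of $\phi(\Lambda)$, and write $\bar\mu=1-\mu$.

*The minus transform.* Here $\phi^-=\phi_1\phi_2$, so $1-\mu^-=\bar\mu^2$. Using $\nu\le\mu\bar\mu$, we obtain
$$
\nu^-=\nu(2\bar\mu-\nu)\ge\nu\bar\mu(1+\bar\mu)\ge r\bar\mu^2(1-\bar\mu^2).
$$

*The plus transform.* Put $t=\sqrt{\phi_1\phi_2}$, $\sigma=\phi_1+\phi_2\ge2t$ and $P=(1-\phi_1)(1-\phi_2)$. Given $\phi_1$ and $\phi_2$, we have $1-\phi^+=P/(1\pm t)^2$ with probabilities $(1\pm t)/2$. Hence
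$$
\mu^+=\mathbb E\frac{P}{1-t^2},\qquad
\nu^+=\mathbb E\left[P\left(\frac{2t}{(1+t)^3}+(\sigma-2t)\frac{1+3t^2}{(1-t^2)^3}\right)\right].
$$
The factor multiplying $P$ in $\nu^+$ is at least $\sigma/8$, and it is at least $\sigma-6t^2$. Since $\mathbb E[P\sigma]=2\mu\nu$ and $\mathbb E[Pt^2]=\nu^2$,
$$
\nu^+\ge\max\big(\mu\nu/4,\ 2\mu\nu-6\nu^2\big).
$$
Write $\nu=r'\mu\bar\mu$ with $r'\ge r$. Use the first bound if $r'\ge8r$. Otherwise use the second, which is increasing in $r'$ for $r'\le\frac16$. In both cases,
$$
\nu^+\ge2r\mu^2\bar\mu(1-3r\bar\mu). \tag{10}
$$

Next we bound $\mu^+-\mu^2=\mathbb E[Pt^2/(1-t^2)]\ge0$. The identity
$$
\frac{z(y)z(y')}{1-\phi(y)\phi(y')}=\frac{z(y+y')+z(y-y')}{2},
$$
together with Young's inequality and $\int z=2\pi$, gives
$$
\mu^+-\mu^2=\iint_{\mathbb R^2}(g\phi)(y)\,(g\phi)(y')\,z(y-y')\,dy\,dy'\le2\pi\int g^2\phi^2 .
$$
For a lower bound on $\nu^+$, restrict its integral to $|y'|\le|y|$, where $g(y')\ge g(y)$:
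$$
\nu^+=\iint_{\mathbb R^2}g(y)g(y')\,(z\phi)(y-y')\,dy\,dy'\ge\int g(y)^2\Big(\int_0^{|y|}z^2\phi\Big)dy=\frac23\int g^2\phi^{3/2}.
$$
Thus $\mu^+-\mu^2\le3\pi\nu^+\le10\nu^+$. Concavity of $x(1-x)$ and the inequality $1-2\mu^2\le2\bar\mu$ now give
$$
\mu^+(1-\mu^+)\le\mu^2(1-\mu^2)+20\bar\mu\,\nu^+. \tag{11}
$$
Finally, (10) and $46r\le1$ yield
$$
(1-20r\bar\mu)\,\nu^+\ge2r\mu^2\bar\mu(1-23r\bar\mu)\ge r\mu^2\bar\mu(2-\bar\mu)=r\mu^2(1-\mu^2).
$$
Combined with (11), this gives $\nu^+\ge r\mu^+(1-\mu^+)$. ∎

## References

[1] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

[2] S. H. Hassani, K. Alishahi, and R. Urbanke, "Finite-length scaling for polar codes," *IEEE Trans. Inf. Theory*, vol. 60, no. 10, 2014.

[3] I. Tal and A. Vardy, "List decoding of polar codes," *IEEE Trans. Inf. Theory*, vol. 61, no. 5, 2015.

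[4] P. Trifonov and V. Miloslavskaya, "Polar subcodes," *IEEE J. Sel. Areas Commun.*, vol. 34, no. 2, 2016.

[5] E. Arıkan, "From sequential decoding to channel polarization and back again," arXiv:1908.09594, 2019.

[6] M. C. Coşkun, J. Neu, and H. D. Pfister, "Successive cancellation inactivation decoding for modified Reed–Muller and eBCH codes," in *Proc. IEEE ISIT*, 2020.

[7] M. C. Coşkun and H. D. Pfister, "An information-theoretic perspective on successive cancellation list decoding and polar code design," arXiv:2103.16680, 2021.

[8] Y. Li, H. Zhang, R. Li, J. Wang, G. Yan, and Z. Ma, "On the weight spectrum of pre-transformed polar codes," arXiv:2102.12625, 2021.

[9] K. Ivanov and R. Urbanke, "On the efficiency of polar-like decoding for symmetric codes," arXiv:2104.06084, 2021.

[10] M. Mondelli, S. H. Hassani, and R. Urbanke, "Scaling exponent of list decoders with applications to polar codes," *IEEE Trans. Inf. Theory*, vol. 61, no. 9, 2015.

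[11] E. Berlekamp, R. McEliece, and H. van Tilborg, "On the inherent intractability of certain coding problems," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

[12] N. Golowich, A. Moitra, and D. Rohatgi, "On learning parities with dependent noise," arXiv:2404.11325, 2024.

[13] B. Applebaum, D. Cash, C. Peikert, and A. Sahai, "Fast cryptographic primitives and circular-secure encryption based on hard learning problems," in *Proc. CRYPTO*, 2009.

[14] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[15] A. Blum, A. Kalai, and H. Wasserman, "Noise-tolerant learning, the parity problem, and the statistical query model," *J. ACM*, vol. 50, no. 4, 2003.

[16] M. Alekhnovich, "More on average case vs approximation complexity," in *Proc. IEEE FOCS*, 2003.

[17] B. Li, H. Zhang, and J. Gu, "On pre-transformed polar codes," arXiv:1912.06359, 2019.

[18] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

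[19] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.
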